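# A moment threshold for recovering the generator of a location-scale mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the recovery of the common shape density, or generator, of a univariate location-scale mixture from unlabelled data. The proportions, locations and scales are known. For every number $K\ge3$ of components and every fixed degree of smoothness, the following holds for almost all parameters in a nonempty open set on which the scales are nearly equal. Among densities with $p\ge 2$ moments, the generator is identifiable if and only if $p\ge s$, where $s>2$ is an explicit function of the proportions and scales that can be arbitrarily large. If $p\ge s$, the minimax risk at almost every point is at least $n^{-(1-s/p)-o(1)}$, and this exponent is exact when $p$ is close enough to $s$. The results extend to multivariate mixtures with unrestricted copulas. The main tool is an extension to unequal contraction ratios of Erdős's theorem on the smoothness of typical Bernoulli convolutions.

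**Keywords:** mixture model; semiparametric; identifiability; minimax lower bound; copula; self-similar measure.

## 1 Introduction

Clusters often have a common shape but different positions and spreads. Location-scale mixtures describe this without a parametric family: every component is an affine image of one unknown density, the generator [4]. Mazo and Averyanov [14] take such mixtures as the marginals of a copula model. Their model differs from the earlier one of [13] in that the scale may change from cluster to cluster.

They estimate the generator by a kernel estimator constrained to have mean zero and variance one. Their Theorem 1 proves pointwise consistency for symmetric generators under a tail condition, which allows Student densities with more than five degrees of freedom at the usual bandwidth. That theorem concerns a sample from the generator itself, as one would have if the cluster labels and the parameters were known. Identifiability of the mixture is left open in [14, Section 7].

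Can the consistency theorem be extended to unlabelled data, perhaps with another estimator? If stronger tail conditions are needed, how strong must they be, and what rate do they give? We answer both questions for a large set of mixtures. We let the statistician know all proportions, locations and scales, which only strengthens the negative results.

The answer to the first question is no. Take three clusters with proportions $0.3, 0.4, 0.3$, equally spaced centers, and scales $\lambda,1,\lambda$, where $\lambda=2^{-1/11}\approx0.94$. Infinitely many generators, all satisfying the hypotheses of [14, Theorem 1], give the same mixture as the Student density with six degrees of freedom.

The answer to the second question depends on a critical exponent $s$. For generators not required to be symmetric, and for almost all parameters in an open set, identifiability needs exactly $s$ moments. Slightly above this threshold, the minimax exponent under $p$ moments is $1-s/p$. In the example above, seven moments and two derivatives give a rate of about $n^{-0.081}$, against $n^{-2/5}$ with labels. In dimension $d\ge2$ the same conclusions hold if the copulas are unrestricted. We make no generic claim for a prescribed parametric family of copulas.

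Section 2 reviews earlier work and sets up the model. Section 3 states the statistical results. Section 4 states the Fourier decay theorem behind them and does not depend on the preceding sections. Open problems and a summary follow, and the proofs are in the Appendix.

## 2 Location-scale mixtures

### 2.1 A review of identifiability results

The density of an observation is $f=Tg$, where

$$T\psi(x)=\sum_{z=1}^K\frac{\pi_z}{\sigma_z}\,\psi\Big(\frac{x-\mu_z}{\sigma_z}\Big). \tag{1}$$

The $\pi_z$ are positive and sum to one, and $\sigma_z>0$. We call $(\boldsymbol\pi,\boldsymbol\mu,\boldsymbol\sigma)$ the *design*.

A first line of work takes $g$ known, or in a parametric family, and identifies the design; see [9]. A second takes $g$ unknown but symmetric and all scales equal [5, 10]. With equal scales the only difficulty lies in the design. Indeed, $T$ then multiplies Fourier transforms, up to a dilation, by $\sum_z\pi_ze^{it\mu_z}$. This function has isolated zeros, so the design and $f$ determine $g$.

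A third line concerns multiplicative noise, which corresponds to equal locations [3]. Taking logarithms on each side of the common location gives a convolution again, so the design and $f$ still determine $g$. The failure studied here therefore requires both the locations and the scales to vary.

When identifiability fails, one usually hopes that it fails only on a null set of parameters [1], a possibility raised in [14]. Theorems 1 and 3 show that the designs for which (1) is not one-to-one on generators do not form a null set.

### 2.2 The model of interest

As in [14], a *generator* is a probability density with mean zero and variance one. We observe independent $X_1,\dots,X_n$ with density $Tg$, and the design is known.

**Assumption 1.** *There are $K\ge2$ components, and one scale is strictly larger than the others. After relabelling and an affine change of the data, $\mu_K=0$, $\sigma_K=1$ and $\sigma_z<1$ for $z<K$.*

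Put $D=K-1$ and $c_z=\pi_z/\pi_K$. The *critical exponent* $s$ is the unique real solution of

$$\sum_{z=1}^Dc_z\sigma_z^s=1. \tag{2}$$

Write $\psi^*(t)=\int e^{itx}\psi(x)\,dx$. Then

$$(T\psi)^*=\pi_K(\psi^*+A\psi^*),\qquad AF(t)=\sum_{z=1}^Dc_ze^{it\mu_z}F(\sigma_zt). \tag{3}$$

For a real $p\ge2$ and an integer $\beta\ge1$, let $\mathcal G=\mathcal G(p,\beta,L)$ be the set of generators of class $C^\beta$ such that

$$\int|x|^pg(x)\,dx\le L,\qquad \max_{0\le j\le\beta}\ \sup_x|g^{(j)}(x)|\le L.$$

We always take $L$ large enough for the standard normal density to satisfy both inequalities strictly.

## 3 Recovering the generator from unlabelled data

### 3.1 The threshold and the rate

The negative results use the following property of the design. Section 3.2 gives designs that have it.

**Assumption 2** (with exponent $\gamma>0$). *Assumption 1 holds, $s>2$, and:*

*(a) for every $r<s$, the function $\zeta\mapsto1+\sum_{z\le D}c_z\sigma_z^\zeta$ has a complex zero with real part greater than $r$;*

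*(b) there are $t_0\in(0,1]$ and $C$ such that every $F:\mathbf R\to\mathbf C$ with $F+AF=0$ on $\{|t|>t_0\}$ obeys*

$$|F(t)|\le C(1+|t|)^{-\gamma}\sup_{|u|\le t_0}|F(u)|,\qquad t\in\mathbf R.$$

**Theorem 1.** *(i) Suppose Assumption 1 holds and $p\ge\max(s,2)$. Then $T$ is one-to-one on the generators with a finite $p$-th absolute moment.*

*(ii) Suppose Assumption 2 holds with $\gamma=\beta+2$. If $2\le p<s$, then $T$ is not one-to-one on $\mathcal G(p,\beta,L)$. Moreover, every generator with $g(x)\ge c(1+|x|)^{-1-\nu}$ for some $c>0$ and $\nu<s$ has the same mixture as infinitely many other generators.*

The last statement applies to every standardized Student density with $2<\nu<s$ degrees of freedom. Above the threshold the generator is identified but is still hard to estimate. Let

$$\mathcal R_n(x)=\inf_{\hat g}\ \sup_{g\in\mathcal G}E|\hat g(x)-g(x)|,$$

where the infimum is over all estimators, including those that use the design.

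**Theorem 2.** *Suppose Assumption 2 holds with $\gamma=\beta+2$, and let $p\ge s$.*

*(i) For almost every $x$, $\ \mathcal R_n(x)\ge n^{-(1-s/p)-o(1)}$.*

*(ii) Suppose in addition that*

$$0<1-\frac sp\le\frac{\beta}{2\beta+2s+2}. \tag{4}$$

*For every $\epsilon>0$, some estimator satisfies $\sup_{g\in\mathcal G}E\sup_x|\hat g(x)-g(x)|=O(n^{-(1-s/p)+\epsilon})$. Hence $\mathcal R_n(x)=n^{-(1-s/p)+o(1)}$ for almost every $x$.*

With labels, a kernel estimator attains the pointwise rate $n^{-\beta/(2\beta+1)}$ whatever the value of $p$ [17]. Without labels, and under (4), the exponent does not involve $\beta$. The proof shows why: a change of $f$ of total mass $1/n$, at distance $n^{1/p}$ from the origin, can correspond to a change of $g$ of size nearly $n^{s/p-1}$ in the center.

### 3.2 Designs to which the results apply

**Theorem 3.** *Let $K\ge3$, $\gamma>0$ and $S>2$. There is $\varepsilon>0$ such that Assumption 2 holds with exponent $\gamma$ for Lebesgue almost every normalized design in the open set*

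$$\mathcal U=\Big\{\min_{z\le K}\pi_z>\frac1{2K},\quad 1-\varepsilon<\sigma_z<1\ \text{ for } z<K,\quad 2<s<S\Big\}.$$

*The exponent $s$ takes every value in $(2,S)$ on $\mathcal U$.*

The locations are unrestricted in $\mathcal U$, so the clusters may be arbitrarily far apart. By (2), the widest cluster carries slightly less than half of the mass. Since $S$ is arbitrary, no fixed number of moments guarantees identifiability for almost every design with three components.

**Example 1.** *Let $a>0$, $\lambda=2^{-1/11}$ and*

$$\boldsymbol\pi=(0.3,\,0.3,\,0.4),\qquad\boldsymbol\mu=(-a,\,a,\,0),\qquad\boldsymbol\sigma=(\lambda,\,\lambda,\,1).$$

*Then $s=11\log_2(3/2)\approx6.43$, and Assumption 2 holds with $\gamma=11-s>4$. Let $g_0$ be the standardized Student density with six degrees of freedom, and define $\psi$ by*

$$\psi^*(t)=|t|^s\cos(11\pi\log_2|t|)\prod_{j=0}^{10}\frac{\sin(2a\lambda^jt)}{2a\lambda^jt}. \tag{5}$$

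*For all small $|\delta|$, the functions $g_0+\delta\psi$ are symmetric generators with the same mixture. All satisfy the hypotheses of [14, Theorem 1] with bandwidth $h_n\propto n^{-1/5}$. For $\beta=2$ and $p=7$, condition (4) holds and the minimax exponent is $1-s/7\approx0.081$.*

The computations are in Appendix A.4. No estimator based on the mixture can be pointwise consistent for two of these generators.

**Example 2** (Two components). *If $K=2$, then $T$ is one-to-one on all integrable functions.* Equal scales were treated in Section 2.1. Otherwise, $T\psi=0$ and (3) give $|\psi^*(\sigma_1^{-j}t)|=c_1^j|\psi^*(t)|$ for all $j\in\mathbf Z$. Since $\psi^*$ tends to zero both at the origin and at infinity, $\psi=0$. Thus the condition $K\ge3$ in Theorem 3 is necessary.

### 3.3 Mixtures in higher dimensions

In the model of [14], $f=\sum_z\pi_zf_z$ on $\mathbf R^d$, and the $j$-th marginal of $f_z$ is $f_{j,z}(x)=\sigma_{j,z}^{-1}g_j((x-\mu_{j,z})/\sigma_{j,z})$.

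**Proposition 1.** *Let $d\ge2$. Suppose that all proportions, locations and scales are known, that $g_2,\dots,g_d$ are known and positive, and that the copula densities of the $f_z$ are unknown and unrestricted. Then Theorem 1(i), the first assertion of Theorem 1(ii), and Theorem 2 hold for the recovery of $g_1$ from the $d$-dimensional mixture. Their hypotheses are imposed on the design of the first coordinate only.*

For such designs, any improvement must therefore come from assumptions on the copulas. Example 1 also embeds in any parametric copula model that contains the independence copula: append independent coordinates whose laws do not depend on the cluster.

## 4 Fourier decay with unequal contraction ratios

Consider $D$ maps $x\mapsto\mu_z+\sigma_zx$ with $0<\sigma_z<1$, and a probability vector $q$. The Fourier transform of the associated self-similar measure solves

$$F(t)=\sum_{z=1}^Da_ze^{it\mu_z}F(\sigma_zt) \tag{6}$$

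with $a_z=q_z$. We also allow complex coefficients. The first two maps have different fixed points exactly when

$$\Delta=\mu_1(1-\sigma_2)-\mu_2(1-\sigma_1)\ne0.$$

**Theorem 4.** *Let $D\ge2$, $0<\eta\le1/2$ and $\gamma>0$. There are $\varepsilon>0$ and a null set $\mathcal N\subset(1-\varepsilon,1)^D$ with the following property. Let $\sigma\in(1-\varepsilon,1)^D\setminus\mathcal N$ and $\Delta\ne0$. Let $|a_z|=q_z\sigma_z^{-b}$, where $b\ge0$ and $q$ is a probability vector with $\min_zq_z\ge\eta$. Then there is $C$ such that every $F$ solving (6) for $|t|>1$ obeys*

$$|F(t)|\le C(1+|t|)^{b-\gamma}\sup_{|u|\le1}|F(u)|.$$

Take $b=0$ and $\gamma=k+2$. Then, for weights at least $\eta$ and $\Delta\neq0$, the self-similar measure has a $C^k$ density for almost all contraction ratios close enough to one.

For Bernoulli convolutions, where the ratios are equal, this is the theorem of Erdős [8]; see also Kahane [11]. Their proof raises a small decay exponent to a large one by factoring the measure as a convolution. Unequal ratios give no such factorization. In that case Saglietti, Shmerkin and Solomyak [15] proved absolute continuity for almost all parameters in the supercritical region, and Kittle and Kogler [12] gave explicit absolutely continuous examples. Solomyak [16] proved power decay outside a set of dimension zero, with a very small exponent. Theorem 3 needs an exponent larger than $s$, and we know of no earlier result that gives one for almost all unequal ratios.

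Our proof uses the Erdős–Kahane counting argument and, as in [15, 16], cancellation between words that differ in the order of their letters. The new step replaces the factorization. It shows that interleaved subsamples of a random walk are close enough to independent for their large deviation exponents to add up.

## 5 Open problems

**Parametric copulas and symmetry.** A parametric copula family in dimension $d\ge2$ supplies further equations, and so does symmetry of $g$ when the design is asymmetric. We have not determined when these remove the threshold.

**Lighter tails.** Theorem 2(i) holds for all $p\ge s$, but we prove a matching upper bound only under (4).

**Other designs.** Theorem 3 covers nearly equal scales. We have no description of all designs for which $T$ fails to be one-to-one.

## 6 Summary

The consistency theorem of [14] cannot be extended to unlabelled data under its own hypotheses, even if the design is known. For almost all designs in an open set with at least three components, the number of moments needed to identify the generator is the solution $s$ of (2). Under (4), the pointwise minimax exponent is $1-s/p$ at almost every point. With equal scales or two components, a known design always identifies the generator.

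## A Appendix

The letter $C$ denotes constants that may change from line to line. We fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

For a word $w=z_1\cdots z_m$ over $\{1,\dots,D\}$, we write $|w|=m$. The symbols $c_w,\sigma_w,a_w,q_w$ denote products over its letters, and $\mu_w=\sum_i\sigma_{z_1}\cdots\sigma_{z_{i-1}}\mu_{z_i}$.

We use the Taylor remainder

$$e_k(u)=e^{iu}-\sum_{j=0}^k\frac{(iu)^j}{j!},\qquad|e_k(u)|\le2\min(|u|^k,|u|^{k+1}).$$

The adjoint of $T$ is $T'H(x)=\sum_{z\le K}\pi_zH(\mu_z+\sigma_zx)$. On polynomials of degree at most $k$ it is triangular with positive diagonal, and hence bijective.

### A.1 Proof of Theorem 1

**Proof of (i).** Let $\psi$ be the difference of two generators with finite $p$-th moments and the same mixture. Put $k=\lfloor p\rfloor$. Since $T\psi=0$ and $T'$ is bijective on polynomials, the moments of $\psi$ of orders $0,\dots,k$ vanish. By dominated convergence,

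$$\psi^*(t)=\int e_k(tx)\psi(x)\,dx=o(|t|^p),\qquad t\to0.$$

Let $\omega(u)=\sup_{0<|t|\le u}|\psi^*(t)|/|t|^p$ and $\bar\sigma=\max_{z\le D}\sigma_z<1$. We have $\psi^*=-A\psi^*$ and $\sum_zc_z\sigma_z^p\le1$, so $\omega(u)\le\omega(\bar\sigma u)$. Iterating gives $\omega=0$. □

Part (ii) rests on the next lemma. Its construction multiplies a complex power by an entire function. For two-scale equations with a single dilation, solutions of this form appear in Daubechies and Lagarias [6].

**Lemma 1.** *Suppose Assumption 2 holds with $\gamma=\beta+2$, and let $2<r<s$. There is a complex function $\psi\in C^\beta$, with bounded derivatives up to order $\beta$ and nonzero almost everywhere, such that*

$$T\psi=0,\qquad|\psi(x)|\le C(1+|x|)^{-1-r},\qquad\int x^k\psi(x)\,dx=0\quad(k=0,1,2).$$

**Proof.** By (a), choose a zero $\zeta$ whose real part $r'$ exceeds $\max(r,s-1)$. Put $a_z=-c_z\sigma_z^\zeta$. Then $\sum_za_z=1$, and $\sum_z|a_z|\sigma_z<1$ because $r'+1>s$.

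Let $\alpha=\max_{z\le D}|\mu_z|/(1-\sigma_z)$. The entire functions at finite distance from the constant $1$, for the distance

$$\sup_{t\in\mathbf C\setminus\{0\}}\frac{|\Phi_1(t)-\Phi_2(t)|}{|t|e^{\alpha|\operatorname{Im}t|}},$$

form a complete metric space. The right side of (6) maps the constant $1$ into this space, because $\sum_za_z=1$. It contracts distances by the factor $\sum_z|a_z|\sigma_z$, because $|\mu_z|+\alpha\sigma_z\le\alpha$. So (6) has a solution $\Phi$ in this space, and $\Phi(0)=1$.

The function $|t|^\zeta\Phi(t)$ solves $F+AF=0$ on $\mathbf R$. By (b),

$$|\Phi(t)|\le C(1+|t|)^{-\gamma-r'},\qquad t\in\mathbf R.$$

By the Paley–Wiener–Schwartz theorem, $\Phi$ is the transform of a compactly supported distribution. It therefore equals its own convolution with a suitable Schwartz function, and each of its derivatives obeys a bound of the same form.

Let $F(t)=t^\zeta\Phi(t)$ for $t>0$ and $F(t)=0$ for $t\le0$. Then $F+AF=0$. For every $j\geq0$,

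$$|F^{(j)}(t)|\le C_jt^{r'-j}\ \text{ on }(0,1],\qquad|F^{(j)}(t)|\le C_jt^{-\gamma}\ \text{ on }[1,\infty).$$

Let $\psi$ be the inverse transform of $F$. Since $\gamma=\beta+2$, it has $\beta$ bounded continuous derivatives.

For $|x|\ge2$, split $F(t)$ into $F(t)\chi(xt)$ and $F(t)(1-\chi(xt))$. The first part has $L^1$ norm $O(|x|^{-1-r'})$. For an integer $j>r'+1$, the $j$-th derivative of the second part has $L^1$ norm $O(|x|^{j-1-r'})$. Integrating by parts $j$ times gives $\psi(x)=O(|x|^{-1-r'})$.

Thus $\psi^*=F$, and $T\psi=0$ by (3). The three moments vanish because $\psi^*$ is $C^2$ and is zero on the negative half-line. Finally, a nonzero $L^2$ function whose transform vanishes on a half-line is the boundary value of a Hardy space function. It is therefore nonzero almost everywhere [7, Chapters 2 and 11]. □

We now build pairs of generators, for use here and in Theorem 2. Replace $\psi$ by its real or imaginary part, chosen not to vanish identically. Choose smooth functions $b_0,b_1,b_2$ supported in $[1,2]$ with $\int x^jb_k=\mathbf 1\{j=k\}$ for $0\le j,k\le2$. For $Q\ge1$, put

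$$\psi_Q(x)=\psi(x)\chi(x/Q)-\sum_{k=0}^2m_kQ^{-1-k}b_k(x/Q),\qquad m_k=\int x^k\psi(x)\chi(x/Q)\,dx.$$

The moments of $\psi_Q$ of orders $0,1,2$ vanish. Those of $\psi$ vanish too, so $m_k=O(Q^{k-r})$. As $T$ is a contraction of $L^1$,

$$\|T\psi_Q\|_1\le\|\psi_Q-\psi\|_1\le CQ^{-r}. \tag{7}$$

Let $v_Q(x)=(1+x^2)^{-(1+r)/2}\chi(x/(2Q))$. We also allow $Q=\infty$, with $\psi_\infty=\psi$ and no cutoff in $v_\infty$. After multiplying $\psi$ by a small constant, $|\psi_Q|\le v_Q$ for all $Q$. For small $\delta>0$, define

$$g_\pm=\Big(1-\delta\int v_Q\Big)\varphi+\delta(v_Q\pm\psi_Q), \tag{8}$$

where $\varphi$ is the centered normal density with variance $(1-\delta\int x^2v_Q)/(1-\delta\int v_Q)$. Both $g_+$ and $g_-$ are generators.

Since $r>2$, the integrals $\int v_Q$ and $\int x^2v_Q$ are bounded in $Q$. So are the derivatives of $v_Q$ and $\psi_Q$ up to order $\beta$. By the choice of $L$, there is $\delta_0>0$, independent of $Q$, such that

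$$g_\pm\in\mathcal G\quad\text{whenever}\quad\delta\le\delta_0\ \text{ and }\ \delta\int|x|^pv_Q\le\delta_0. \tag{9}$$

**Proof of (ii).** Take $r\in(p,s)$, $Q=\infty$ and $\delta$ small. Then $g_+\ne g_-$, both belong to $\mathcal G$, and $Tg_+=Tg_-$. For the second assertion, take $r\in(\max(\nu,2),s)$. Then $g+\delta\psi$ is a generator with mixture $Tg$ for all small $|\delta|$. □

### A.2 Proof of Theorem 2

**Proof of (i).** Fix $r\in(2,s)$ and a point $x$ at which the function of Lemma 1 is nonzero. In the construction above, choose the real or imaginary part so that $\psi(x)\ne0$. In (8), take

$$Q=n^{1/p},\qquad\delta=\kappa\,n^{r/p-1},$$

where $\kappa>0$ is a small constant. Then $\delta\int|y|^pv_Q(y)\,dy\le C\delta Q^{p-r}=C\kappa$, so $g_\pm\in\mathcal G$ by (9).

By (7), the total variation distance between the two laws of the sample is at most

$$n\delta\|T\psi_Q\|_1\le Cn\delta Q^{-r}=C\kappa\le1/2.$$

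Once $Q>|x|$, we have $|g_+(x)-g_-(x)|=2\delta|\psi(x)|$. Le Cam's two-point inequality gives $\mathcal R_n(x)\ge\delta|\psi(x)|/2$. Letting $r$ increase to $s$ along a sequence proves (i). □

**Proof of (ii).** Fix $s'\in(s,p)$ and put $k=\lfloor s'\rfloor$. Condition (4) implies $p<2s$, so $1<p/s'<2$. The series $\sum_wc_w\sigma_w^{s'}$, taken over all words including the empty one, converges because $s'>s$.

*Low frequencies.* For $|t|\le t_0$, let

$$H^0_t(x)=\pi_K^{-1}\sum_w(-1)^{|w|}c_wu_w(x),\qquad u_w(x)=e^{it\mu_w}e_k(t\sigma_wx).$$

Then $|H_t^0(x)|\le C|x|^{s'}$. We have $|u_w^{(j)}(x)|\le\sigma_w^{k+1}|x|^{k+1-j}$ for $j\le k+1$, so the series can be differentiated $k+1$ times term by term.

The functions $u_w(\mu_z+\sigma_zx)$ and $u_{wz}(x)$ have the same derivative of order $k+1$. The series for $(T'H_t^0)^{(k+1)}$ therefore telescopes to $(it)^{k+1}e^{itx}$. Hence $P_t(x)=e^{itx}-T'H_t^0(x)$ is a polynomial of degree at most $k$. It is bounded on $[-1,1]$ uniformly in $t$, so its coefficients are bounded. The function $H_t=H_t^0+(T')^{-1}P_t$ thus satisfies

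$$T'H_t(x)=e^{itx},\qquad|H_t(x)|\le C(1+|x|)^{s'}.$$

Put $G(t)=n^{-1}\sum_iH_t(X_i)$. It is unbiased for $g^*(t)$, and $E|H_t(X_1)|^{p/s'}\le C$ on $\mathcal G$. The von Bahr–Esseen inequality [2] states that $E|\sum_i\xi_i|^u\le2\sum_iE|\xi_i|^u$ for independent centered real variables and $1\le u\le2$. Applying it to real and imaginary parts with $u=p/s'$ gives

$$E|G(t)-g^*(t)|\le Cn^{-(1-s'/p)},\qquad|t|\le t_0. \tag{10}$$

*High frequencies.* Let $f_n^*$ be the empirical characteristic function. For $|t|>t_0$, define $G$ recursively by $G=f_n^*/\pi_K-AG$. Let $F_1$ equal $G-g^*$ on $[-t_0,t_0]$ and solve $F_1+AF_1=0$ elsewhere. By (3), $G-g^*=F_1+F_2$, where

$$F_2(t)=\pi_K^{-1}\sum_{w:\ \sigma_w|t|>t_0}(-1)^{|w|}c_we^{it\mu_w}(f_n^*-f^*)(\sigma_wt).$$

Consequently,

$$E|F_2(t)|\le Cn^{-1/2}\sum_wc_w(\sigma_w|t|/t_0)^{s'}\le Cn^{-1/2}|t|^{s'}.$$

The number $F_1(t)$ is a finite linear combination, with deterministic coefficients, of values of $F_1$ at distinct points of $[-t_0,t_0]$. In Assumption 2(b) these values can be prescribed freely. The moduli of the coefficients therefore sum to at most $C(1+|t|)^{-\gamma}$. By (10),

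$$E|F_1(t)|\le C(1+|t|)^{-\gamma}n^{-(1-s'/p)}.$$

*Inversion.* Let $\hat g(x)=\operatorname{Re}\,(2\pi)^{-1}\int e^{-itx}\chi(ht)G(t)\,dt$. The kernel with transform $\chi$ is a Schwartz function of integral one whose higher moments vanish. The smoothing error is thus at most $Ch^\beta$, and

$$E\sup_x|\hat g(x)-g(x)|\le C\big(h^\beta+n^{-1/2}h^{-s'-1}+n^{-(1-s'/p)}\big).$$

With $h=n^{-1/(2\beta+2s'+2)}$, the first two terms equal $n^{-\beta/(2\beta+2s'+2)}$. Take $s'$ close to $s$ and use (4). □

### A.3 Proof of Proposition 1

The positive results use only the first marginal, which is $Tg_1$.

For the negative results, take $g_\pm$ from (8), and put $\bar g=(g_++g_-)/2$ and $u=(g_+-g_-)/2$. Then $|u|\le\bar g$. A subscript $z$ on $\bar g$ or $u$ denotes its image under the location and scale of cluster $z$ in the first coordinate. For $y=(x_2,\dots,x_d)$, let

$$h_z(y)=\prod_{j\ge2}f_{j,z}(x_j),\qquad h=\min_zh_z,\qquad\kappa_0=\int h\in(0,1].$$

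The functions $f_z^\pm(x_1,y)=\bar g_z(x_1)h_z(y)\pm u_z(x_1)h(y)$ are probability densities. They have copula densities by Sklar's theorem.

Since $\int u=0$, their marginals in coordinates $2,\dots,d$ are the prescribed ones. Their first marginals have the generators $\bar g\pm\kappa_0u$, which lie in the convex set $\mathcal G$. The two mixtures differ by $2\,Tu(x_1)h(y)$. The arguments of A.1 and A.2 now apply, with all differences multiplied by $\kappa_0$. □

### A.4 Computations for Example 1

Here $AF(t)=\frac32\cos(at)F(\lambda t)$ and $\lambda^s=2/3$. Assumption 2(a) holds with the zero $\zeta=s+11\pi i/\log2$.

For (b) we use Wintner's factorization [18]. Let $t_0=\min(1,1/a)$. For large $|t|$, let $N$ be the least integer with $\lambda^N|t|\le t_0$. Then

$$|F(t)|\le(3/2)^N\prod_{j=0}^{N-1}|\cos(a\lambda^jt)|\ \sup_{|u|\le t_0}|F(u)|,\qquad(3/2)^N\le C|t|^s.$$

Group the indices $j$ modulo $11$. Each group contributes a product of the form

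$$\prod_{i=0}^{l-1}|\cos(2^iy)|=\frac{|\sin(2^ly)|}{2^l\sin y},\qquad at_0<y\le2at_0\le2,\quad l\ge\frac N{11}-1.$$

This is $O(1/|t|)$, which gives (b) with $\gamma=11-s$.

For this zero $\zeta$, the function $\Phi$ in the proof of Lemma 1 is $\prod_{j\ge0}\cos(a\lambda^jt)$. The same grouping shows that it equals the product in (5). If $\psi_+$ denotes the function of Lemma 1, then (5) is the transform of $\psi(x)=\operatorname{Re}\{\psi_+(x)+\psi_+(-x)\}$. So $\psi$ is real, even and continuous, $T\psi=0$, and its moments of orders $0,1,2$ vanish.

Taking $r\in(6,s)$ shows that $\psi/g_0$ is bounded and tends to zero at infinity. For small $|\delta|$, therefore, $g_0+\delta\psi$ is a continuous symmetric generator with the same tail equivalent as $g_0$. Its fourth moment is finite and exceeds one. The sample maximum divided by $a_n=n^{1/6}$ converges to a Fréchet law. Finally, $n^{-1/4}a_n\to0$ and $h_na_n\to0$. These are the hypotheses of [14, Theorem 1], with $b_n=0$. □

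### A.5 Proof of Theorem 4

Put $\ell_z=-\log\sigma_z$, and let $\|y\|$ be the distance from $y$ to the nearest integer. The constants are chosen in the following order.

1. Set $R=\lceil24\gamma/\eta\rceil$ and $\delta=\eta/100$.
2. Take $\Lambda$ large in terms of $D,\eta,\gamma$, and set $B=e^\Lambda$ and $\rho=1/(20B^2)$.
3. Take $m_0$ large in terms of all the preceding constants.
4. Take $\varepsilon$ so small that, for each $\sigma\in(1-\varepsilon,1)^D$, there is an even $m\ge m_0$ for which $M=Rm$ satisfies

$$\Lambda/2\le M\max_z\ell_z\le\Lambda. \tag{11}$$

A *skeleton* of length $N$ is a sequence $Y=(Y_1,\dots,Y_N)$ of vectors in $\mathbf Z_+^D$, each with coordinate sum $M$. It is *regular* if

$$\sum_k|Y_k-v|_1\le\Lambda\sqrt M\,N\quad\text{for some }v\in\{0,\dots,M\}^D.$$

It is *resonant* for $\ell$ if there are numbers $y_0,\dots,y_N$ such that

$$y_{k-1}=y_ke^{\langle\ell,Y_k\rangle},\qquad1\le y_N\le y_0^{1/5},\qquad y_0\ge e^{\eta\Lambda N/2}, \tag{12}$$

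and $\|y_k\|>\rho$ for at most $\delta N$ indices $k$. Let $\mathcal B_N(\ell)$ be the set of skeletons of length $N$ that are both regular and resonant.

**Lemma 2.** *Fix $M$. For almost every $\ell\in(0,\Lambda/M]^D$ and all sufficiently large $N$,*

$$|\mathcal B_N(\ell)|\le\big(M^{(D-1)/2}e^{-\eta\Lambda/6}\big)^N.$$

**Proof.** Fix a skeleton $Y$. The set of $\ell$ for which it is resonant is $\sigma$-compact, and hence measurable. We bound its measure along each line with direction $(1,\dots,1)$. On such a line the numbers

$$\kappa_k=y_{k-1}y_{k+1}/y_k^2=e^{\langle\ell,Y_k-Y_{k+1}\rangle}$$

are constant.

Let $J_k\ge1$ be an integer nearest to $y_k$, and let $d_k=\max(\|y_{k-1}\|,\|y_k\|,\|y_{k+1}\|)$. Write $J_k=y_k(1+u)$ and $J_{k+1}=y_{k+1}(1+u')$. Then $|u|,|u'|\le d_k/y_{k+1}\le1/2$, so

$$\Big|\frac{(1+u)^2}{1+u'}-1\Big|\le\frac{7d_k}{y_{k+1}}.$$

Since $y_{k-1}\le B^2y_{k+1}$, it follows that

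$$|J_{k-1}-\kappa_kJ_k^2/J_{k+1}|\le8B^2d_k.$$

Given $J_k$ and $J_{k+1}$, there are thus at most $9B^2$ possible values of $J_{k-1}$. There is only one if $d_k\le\rho$, and this fails for at most $3\delta N$ indices. The set of these indices can be chosen in at most $2^N$ ways. If $J_N=j$, then $J_{N-1}\le2Bj$. The number of sequences $(J_k)$ with $J_N=j$ that occur along the line is therefore at most

$$2Bj\,2^N(9B^2)^{3\delta N}\le2Bj\,3^Ne^{0.06\eta\Lambda N}.$$

For each such sequence, (12) gives $y_0\ge(j/2)^{5/2}e^{\eta\Lambda N/4}$. Also,

$$|\langle\ell,Y_1\rangle-\log(J_0/J_1)|\le2B/y_0.$$

Moving $\ell$ by $(u,\dots,u)$ changes $\langle\ell,Y_1\rangle$ by $Mu$. So each sequence confines $\ell$ to a segment of length at most $Cj^{-5/2}e^{-\eta\Lambda N/4}$. Sum over the sequences and over $j$, and apply Fubini's theorem. The set of $\ell\in(0,\Lambda/M]^D$ for which $Y$ is resonant has measure at most $C\,3^Ne^{-0.19\eta\Lambda N}$, with $C$ independent of $Y$ and $N$.

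Next, each $Y_k$ is determined by its first $D-1$ coordinates. The number of regular skeletons is therefore at most

$$(M+1)^De^N\Big(\sum_{i\in\mathbf Z}e^{-|i|/(\Lambda\sqrt M)}\Big)^{(D-1)N}\le(M+1)^De^N(3\Lambda\sqrt M)^{(D-1)N}.$$

For $\Lambda$ large, $3e(3\Lambda)^{D-1}e^{-0.19\eta\Lambda}\le\frac12e^{-\eta\Lambda/6}$. Hence

$$\int|\mathcal B_N(\ell)|\,d\ell\le C\,2^{-N}\big(M^{(D-1)/2}e^{-\eta\Lambda/6}\big)^N.$$

Markov's inequality and the Borel–Cantelli lemma finish the proof. □

**Proof of Theorem 4.** Let $\mathcal N$ correspond to the union over $M$ of the exceptional sets in Lemma 2. Fix $\sigma\notin\mathcal N$, and take $m$ and $M$ as in (11). On any bounded interval, finitely many applications of (6) bound $|F|$ by $C\sup_{|u|\le1}|F(u)|$. We may thus assume that this supremum is at most one and that $|t|$ is large.

*Step 1: reduction to a random walk.* Let $Z_1,Z_2,\dots$ be independent letters with law $q$, and put

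$$L_j=\sum_{i\le j}\ell_{Z_i},\qquad x_j=\frac{|t\Delta|}{2\pi}e^{-L_j}.$$

Let $\tau$ be the first even $j$ with $|t|e^{-L_j}\le1/\min_z\sigma_z$, and let $W=Z_1\cdots Z_\tau$. Iterating (6) two steps at a time gives

$$F(t)=E\big[(a_W/q_W)\,e^{it\mu_W}F(\sigma_Wt)\big].$$

Here $|a_W/q_W|=\sigma_W^{-b}\le C|t|^b$ and $|F(\sigma_Wt)|\le C$.

Condition on the unordered pairs $\{Z_{j+1},Z_{j+2}\}$ for even $j$. This fixes $\tau$, $\sigma_W$, $a_W/q_W$ and all $L_j$ with $j$ even. The orders within the pairs remain independent and uniform. Reversing a pair $\{1,2\}$ at time $j$ changes $\mu_W$ by $\pm\Delta e^{-L_j}$. Therefore

$$|F(t)|\le C|t|^b\,E\,\Pi,$$

where $\Pi$ is the product of $|\cos\pi x_j|$ over the even $j<\tau$ with $\{Z_{j+1},Z_{j+2}\}=\{1,2\}$.

Call an even time $j<\tau$ *good* if $\|x_j\|>\rho$, and let $V$ be the number of good times. At a good time, the conditional mean of the next factor given the past is at most

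$$\theta=1-2\eta^2(1-\cos\pi\rho)<1.$$

Successive conditioning gives $E[\Pi\,\theta^{-V}]\le1$. So for every $v\geq0$,

$$E\,\Pi\le P(V\le v)+\theta^v. \tag{13}$$

Put $h=M\langle q,\ell\rangle$. By (11), $\eta\Lambda/2\le h\le\Lambda$. Take

$$N=\Big\lfloor\frac{\log|t|}{1.1h}\Big\rfloor,\qquad v=\frac{\delta Nm}2.$$

Then $e^{-2\gamma\Lambda N}\le C|t|^{-\gamma}$, and $\theta^v\le e^{-2\gamma\Lambda N}$ because $m_0$ is large. By (13), it remains to prove

$$P(V\le\delta Nm/2)\le Ce^{-2\gamma\Lambda N}. \tag{14}$$

*Step 2: few good times force $R$ resonant skeletons.* For $0\le o<M$, let $Y^o_k$ count the occurrences of each letter at the times in $(o+(k-1)M,\ o+kM]$. This defines a skeleton $Y^o$ of length $N$. Let $\mathcal T$ be the event that

$$\sum_{k=1}^N|Y_k^o-Mq|_1\le\Lambda\sqrt M\,N/2\qquad\text{for all }o.$$

The left side is a maximum over $2^{DN}$ choices of signs. Each signed sum is a sum of $MN$ independent centered variables with ranges of length at most two. By Hoeffding's inequality, for $\Lambda$ large,

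$$P(\mathcal T^c)\le M\,2^{DN}e^{-\Lambda^2N/8}\le Me^{-2\gamma\Lambda N}. \tag{15}$$

On $\mathcal T$, every $Y^o$ is regular, as one sees by rounding $Mq$ down. Since $m_0$ is large, we also have

$$|L_{o+NM}-L_o-hN|\le\frac{\Lambda^2N}{2\sqrt M}\le\frac{hN}{100}.$$

The numbers $y_k=x_{o+kM}$ then satisfy

$$\log y_0=1.1hN+O(1),\qquad|\log y_N-0.1hN|\le0.01hN+O(1),$$

where the $O(1)$ terms are bounded uniformly in $t$ and in the letters. For large $|t|$, it follows that (12) holds and that $o+NM<\tau$.

Suppose that $\mathcal T$ occurs and $V\le\delta Nm/2$. Among the $m/2$ even residue classes modulo $m$, one contains at most $\delta N$ good times. Let $o\in[0,m)$ represent it. The $R$ skeletons

$$Y^o,\ Y^{o+m},\ \dots,\ Y^{o+(R-1)m} \tag{16}$$

sample the walk only at times in that class. They therefore all belong to $\mathcal B_N(\ell)$.

*Step 3: the skeletons are nearly independent.* Fix $o$, and let $U_j$ count the letters at the times in $(o+(j-1)m,\ o+jm]$. The $U_j$ are independent multinomial vectors, and

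$$\max_uP(U_j=u)\le C_0m^{-(D-1)/2},\qquad C_0=e\,\eta^{-D/2}.$$

To see this, realize the multinomial law as that of independent Poisson variables with means $mq_z$, conditioned to sum to $m$. Their point masses are at most $(mq_z)^{-1/2}$, and the conditioning event has probability at least $1/(e\sqrt m)$.

The entries of the skeletons (16) are exactly the moving sums

$$U_{i+1}+\dots+U_{i+R},\qquad0\le i<NR.$$

Given $U_1,\dots,U_{R-1}$, these sums determine the $NR$ vectors $U_R,\dots,U_{NR+R-1}$. Each possible value of the tuple (16) thus has probability at most $(C_0m^{-(D-1)/2})^{NR}$. By Lemma 2 and $M=Rm$, the probability that all its members lie in $\mathcal B_N(\ell)$ is at most

$$|\mathcal B_N(\ell)|^R\big(C_0m^{-(D-1)/2}\big)^{NR}\le\big(C_0R^{(D-1)/2}e^{-\eta\Lambda/6}\big)^{NR}\le e^{-\eta\Lambda RN/12}\le e^{-2\gamma\Lambda N}.$$

The middle inequality holds because $\Lambda$ was chosen after $R$. Summing over $o$ and adding (15) proves (14). □

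### A.6 Proof of Theorem 3

Apply Theorem 4 with $\eta=1/(4K)$ and exponent $\gamma+S$. Decrease $\varepsilon$ so that $(1-\varepsilon)^S\ge1/2$.

On $\mathcal U$, the numbers $q_z=c_z\sigma_z^s$ form a probability vector with $q_z\ge\pi_z/2>\eta$. The equation $F+AF=0$ is (6) with $a_z=-c_z$ and $b=s$. Hence Assumption 2(b) holds with $t_0=1$ whenever $\sigma\notin\mathcal N$ and $\Delta\ne0$, and so for almost every design in $\mathcal U$.

For almost every design, $\log\sigma_1,\dots,\log\sigma_D$ are linearly independent over $\mathbf Q$. Kronecker's theorem then gives real numbers $\tau_j$ with $\sigma_z^{i\tau_j}\to-1$ for all $z\le D$. Therefore

$$1+\sum_zc_z\sigma_z^{\zeta+i\tau_j}\longrightarrow1-\sum_zc_z\sigma_z^\zeta$$

locally uniformly in $\zeta$. The limit vanishes at $s$ and is not identically zero. Hurwitz's theorem gives Assumption 2(a).

The set $\mathcal U$ is open because $s$ depends continuously on the design. Given $s_0\in(2,S)$, take $\sigma_z=\lambda$ and $c_z=\lambda^{-s_0}/D$ for all $z\le D$. Then $s=s_0$. As $\lambda\to1$, we have $\pi_K\to1/2$ and $\pi_z\to1/(2D)>1/(2K)$ for $z\le D$. So this design lies in $\mathcal U$ when $\lambda$ is close to one. □
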